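# Subsidies versus Termination Fees: Worst-Case Optimal Per-Unit Tariffs for the Neutral Internet

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma proposed that content providers (CPs), instead of paying termination fees to an access ISP, be allowed to subsidize their users' data charges voluntarily. We ask how well this mechanism can pay for a network. We compare it with every tariff, compulsory or not, that offers all CPs the same menu of per-unit user prices and CP fees. The ISP is a monopolist with one service class, buys capacity at constant unit cost, and holds utilization at an announced level. Demand curves may have any continuous nonincreasing shape.

Suppose that a per-unit price, ideally split between each CP and its users, would earn profit $G$ at margin $\varepsilon$. We determine the exact fraction of $G$ that subsidization guarantees, which is asymptotic to $1/\ln(1/\varepsilon)$. Uniform termination fees guarantee at most $\varepsilon/4$, and all-or-nothing sponsorship at most $\varepsilon/2$. Even tariffs tailored to the market guarantee at most four times as much as subsidization, and at most $1+o(1)$ times as much as $\varepsilon\to0$. Integrated over all capacity costs above any given level, subsidization earns at least $1/16$ of the first-best surplus, and no family of tariffs guarantees more. Weaker guarantees hold when capacity is fixed in advance, as in Ma's game.

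## 1. Introduction

A unit of Internet traffic has value both to the user who receives it and to the CP that sends it. An access ISP that bills only the user may fail to recover the cost of capacity that the two would gladly pay for together. ISPs have therefore asked for the right to charge CPs termination fees, which advocates of network neutrality oppose [11].

Ma [13] proposed an alternative called *subsidization competition*. The ISP posts one usage price, and each CP may pay any part of it for its users. Ma showed, under conditions on the equilibrium, that relaxing a cap on subsidies raises the ISP's revenue at a fixed price and capacity. He argued that this would encourage investment and left the capacity decision open. His comparison is with a ban on subsidies. It does not tell us whether subsidies can stand in for the fees they are meant to replace, or whether another tariff would do much better.

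There is reason for doubt. A CP can decline to subsidize and still reach its users. If it does subsidize, it pays on traffic that it would have had anyway. One might expect a compulsory fee to be the more reliable source of money.

We show that the opposite holds in the worst case. We work in Ma's model with constant returns to capacity, and let the ISP expand capacity to hold an announced utilization. A *tariff* is any menu of per-unit user prices and CP fees that is open to all CPs. Our first benchmark is the profit from a per-unit price that is ideally split between each CP and its users. We write $\varepsilon$ for the fraction of that price that is profit. Our analytical results are as follows.

- Subsidization guarantees exactly the fraction $\rho(\varepsilon)$ of this benchmark, where $\rho\,(2+\ln\frac1{\varepsilon\rho})=1$ (Theorem 1). Menus of $N$ contracts guarantee at most $N\varepsilon/4$ (Theorem 2).
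- The family of all tariffs guarantees at most $4\rho(\varepsilon)$, and at most $(1+o(1))\rho(\varepsilon)$ as $\varepsilon\to0$ (Theorem 3).
- Integrated over capacity costs, an unregulated ISP earns at least $1/16$ of the first-best surplus of a single-class network through subsidization. No family of tariffs guarantees more, and menus of bounded size guarantee no positive fraction (Theorem 4).
- With capacity fixed in advance, Theorem 1 survives with a loss that vanishes as CPs become small (Theorem 5). For CPs of any size, a suitable price raises a quarter of the revenue of any termination fee in every correlated equilibrium (Theorem 6).

Within this model, and judged by worst-case guarantees, three policy implications follow.

- Voluntary subsidies finance a network more reliably than a uniform compulsory fee, at every margin.
- When margins are thin, partial subsidies matter. All-or-nothing sponsorship has the same weakness as a termination fee.
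- A regulator that confines the ISP to one price with voluntary subsidies gives up little relative to allowing every tariff.

In short, the loss from making payments voluntary grows like $\ln(1/\varepsilon)$, while the loss from making them uniform grows like $1/\varepsilon$. No tariff avoids the logarithm. All proofs are in the appendix.

## 2. Related Work

### 2.1 Termination Fees

Musacchio, Schwartz and Walrand [14] compared investment under one-sided and two-sided pricing and found that the ranking depends on market parameters. Wang, Ma and Xu [19] characterized optimal two-sided prices on a congested network. Deng, Feng and Papadimitriou [4] analyzed neutrality under power-law distributions. We instead seek guarantees that hold for all demands and all CP profitabilities.

### 2.2 Sponsored Data

Andrews et al. [1] gave an early model of sponsored content. After [13], the closest work to ours is that of Jullien and Sand-Zantman [10]. They view sponsored data as a menu that screens CPs, and show in their model that profit-maximizing tariffs offer a sponsorship option. We adopt the menu viewpoint and bound what menus of any size can guarantee when CPs differ in both demand and profitability.

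### 2.3 Intermediaries and Robust Pricing

Under subsidization, each CP acts as a seller that sets its own price and pays a constant fee per sale. The resulting loss is double marginalization [18]. Myerson and Satterthwaite [15] derived the optimal mechanism for a broker, and Loertscher and Niedermayer [12] implemented it by fee schedules. Niazadeh, Yuan and Kleinberg [16] showed that a constant fee is approximately optimal when both the buyer's value and the surplus have monotone hazard rates. Hajiaghayi et al. [7] studied a broker posting one price to each side, which corresponds to a termination fee. These papers take the values of the two sides to be independent. Our main bounds assume neither independence nor a hazard rate condition.

We borrow several techniques:

- Logarithmically distributed random prices are standard in prior-free pricing [9].
- The number $1/\rho(1)\approx3.146$ arises from the same scalar optimization in Fei's bound for a different bilateral trade problem [6].
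- The factor $1/e$ for log-concave demand is a standard property of monopoly pricing; see, e.g., [8].
- Bergemann, Heumann and Morris [2] showed that a constant markup earns a quarter of the surplus under quadratic costs, with Pareto demand as the worst case. The lower bound in Theorem 4 applies a step of this kind twice.
- Theorem 6 is a deviation argument in the style of [17].

The main new ingredients are an inequality that accounts for a CP's right to pay nothing (Lemma 1) and a potential argument that bounds all tariffs at once (Lemma 2).

## 3. Network and Tariff Model

### 3.1 Physical System

We use the notation of [13]. There are finitely many CPs, and CP $i$ earns $v_i>0$ per unit of traffic. Its population $m_i(t)$ is the mass of users who value a unit of its traffic at $t$ or more. At utilization $\phi$, each of these users obtains throughput $\lambda_i(\phi)$, and a network of capacity $\mu$ carries $\Theta(\phi,\mu)$.

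**Assumption 1.** Each $m_i$ is continuous and nonincreasing, tends to $0$ at infinity, and equals $m_i(0)$ for $t<0$. Each $\lambda_i$ is positive, continuous and nonincreasing, and tends to $0$ at infinity.

**Assumption 2.** $\Theta(\phi,\mu)=\mu/\kappa(\phi)$, where $1/\kappa$ is continuous, strictly increasing and zero at $\phi=0$. A unit of capacity costs $c\ge0$.

Thus $\kappa(\phi)$ is the capacity needed per unit of traffic. The examples in [13] use $\kappa(\phi)=1/\phi$.

Until Section 6, the ISP announces a utilization $\phi>0$ and installs the capacity needed to hold it. This is a service-level guarantee, as in [5]. CP $i$'s traffic at user price $t$, and the ISP's cost per unit of traffic, are then
$$d_i(t)\triangleq\lambda_i(\phi)m_i(t),\qquad k\triangleq c\,\kappa(\phi).$$
Section 4 compares tariffs at a common $\phi$, so a *market* there consists of $k$ and the pairs $(d_i,v_i)$. Section 5 lets the ISP choose $\phi$.

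### 3.2 Tariffs

**Definition 1 (Tariff).** A *contract* $(t,f)\in\mathbb R^2$ charges $t$ to the user and $f$ to the CP per unit of traffic. A *tariff* is a nonempty compact set of contracts. Each CP $i$ picks a contract maximizing $(v_i-f)d_i(t)$, unless leaving the network, which gives it zero, is better. The ISP earns $(t+f-k)d_i(t)$ from a CP that picks $(t,f)$.

The familiar regimes are special cases.

| Regime | Tariff |
|---|---|
| One-sided pricing | $\{(p,0)\}$ |
| Termination fee | $\{(t,f)\}$ |
| All-or-nothing sponsorship | $\{(p,0),(0,p')\}$ |
| Subsidization at price $p$ | $\{(p-s,s):0\le s\le p\}$ |

All our bounds hold however the CPs break ties, including ties with leaving.

### 3.3 Benchmark

Suppose the ISP collects a total of $r>k$ per unit of traffic. CP $i$ will pay at most $v_i$ of this, so its users pay at least $r-v_i$. Traffic and profit are therefore at most
$$X(r)\triangleq\sum_i d_i(r-v_i),\qquad G(r)\triangleq(r-k)X(r).$$
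An ISP that knew every $v_i$ and could charge CP $i$ the individual fee $\min\{v_i,r\}$ would attain these values. The *margin* of $r$ is $\varepsilon\triangleq(r-k)/r\in(0,1]$.

**Definition 2 (Guarantee).** The guarantee $\Gamma(\varepsilon)$ of a family of tariffs is the infimum of
$$\frac{\text{supremum of the ISP's profit over the family}}{G(r)}$$
over all markets and all prices $r$ with margin $\varepsilon$ and $G(r)>0$.

The ISP may choose its tariff after seeing the market. In all our worst-case examples $r$ maximizes $G$, so the results are unchanged if the definition requires this.

## 4. Profit Guarantees of Tariffs

### 4.1 Subsidization

Let $x(p)$ be the total traffic under subsidization at price $p$ when every CP picks the best response with the least traffic.

**Lemma 1.** *The function $x$ is nonincreasing. For $0\le a\le b$ and $r>a$,*
$$\int_a^b x(p)\,dp+r\,x(b)\ \ge\ (r-a)X(r).\tag{1}$$

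At the low price $a$, CPs can secure a large utility by subsidizing. As the price rises, this utility falls at a rate no greater than their traffic. Whatever remains at price $b$ must itself come from traffic. So traffic cannot be small over the whole range.

Let $\rho(\varepsilon)$ be the unique root in $(0,1)$ of
$$\rho\Big(2+\ln\frac1{\varepsilon\rho}\Big)=1.\tag{2}$$
Then $\rho(\varepsilon)\sim1/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 1 (Guarantee of Subsidization).** *In every market and for every $r>k$ with margin $\varepsilon$, subsidization at some price $p\in(k,k+r]$ earns at least $\rho(\varepsilon)G(r)$. If every $d_i$ is log-concave, the price $p=r$ earns at least $G(r)/e$. Both constants are exact for every $\varepsilon\in(0,1]$.*

A termination fee $(t,f)$ with $t+f>k$ earns at most $G(t+f)$. Hence subsidization recovers at least $\rho(\varepsilon)$ of the profit of any termination fee with margin $\varepsilon$. The proof gives a random price, depending only on $k$ and $r$, that achieves the bound in expectation.

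### 4.2 Termination Fees and Short Menus

**Theorem 2 (Short Menus).** *Tariffs with at most $N$ contracts have $\Gamma(\varepsilon)\le N\varepsilon/4$, and one-sided pricing has $\Gamma(\varepsilon)=0$. Both statements hold even for log-concave demands. For termination fees, $\Gamma(\varepsilon)=\varepsilon/4$ whenever $2/\varepsilon$ is an integer.*

When the margin is thin, a contract works only for CPs whose value is divided between the two sides in nearly the way the contract assumes. A short menu misses most of them.

The left side of (2) is increasing in $\rho$. At $\rho=\varepsilon/4$ it equals $\frac\varepsilon2(1+\ln\frac2\varepsilon)<1$, so $\rho(\varepsilon)>\varepsilon/4$ at every margin. The table shows the size of the gap.

| Margin $\varepsilon$ | 1 | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Subsidization | 0.318 | 0.244 | 0.190 | 0.164 | 0.114 |
| Termination fee | 0.25 | 0.125 | 0.05 | 0.025 | 0.0025 |
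| All-or-nothing (upper bound) | 0.5 | 0.25 | 0.1 | 0.05 | 0.005 |

### 4.3 Arbitrary Tariffs

A general tariff may exclude CPs that pay nothing, discount some contracts, or sell below cost. We construct markets in which these options are of little use.

Let $\sigma:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing, with finite supremum $\bar\sigma$. Define
$$D(z)=1\quad(z\le1),\qquad D(z)=\exp\Big(-\int_1^z\frac{dz'}{\sigma(z')}\Big)\quad(z\ge1).$$
We call $\sigma$ *admissible* if $J\triangleq\sigma D$ is strictly decreasing on $[1,\infty)$. In that case, put
$$A\triangleq\int_0^{J(1)}\sigma(J^{-1}(u))\,du,\qquad \pi(y)\triangleq\sup_{z\ge1}\,(z-y-\sigma(z))D(z)>0.$$
For $\Lambda\ge1$ and $\delta=\Lambda/n$, the *sliding market* has $n$ CPs with
$$v_j=j\delta,\qquad d_j(t)=\tfrac1nD(t+v_j-\Lambda+1).$$
All CPs have the same distribution of joint user and CP value, and differ only in how that value is divided. In particular, $X(r)=D(r-\Lambda+1)$.

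**Lemma 2.** *Let $\sigma$ be admissible, $\delta<\sigma(1)$ and $k=\Lambda-1+y$. In the sliding market, every tariff earns at most*
$$\pi(y)+\frac A\Lambda+\frac{\delta\bar\sigma}{\sigma(1)}.$$

A contract that earns more than $\pi(y)$ per unit of size from one CP is attractive to the next, whose utility must then be higher. A bounded potential function limits the total that can be gained in this way.

**Theorem 3 (Optimality).** *The family of all tariffs satisfies*
$$\Gamma(\varepsilon)\le\Big(1+\frac{3\varepsilon}\eta\Big)\rho(\eta)\qquad\text{for every }\eta\in[\varepsilon,1].$$
*Consequently $\rho(\varepsilon)\le\Gamma(\varepsilon)\le4\rho(\varepsilon)$, and $\Gamma(\varepsilon)/\rho(\varepsilon)\to1$ as $\varepsilon\to0$. On markets with log-concave demands, $1/e\le\Gamma(\varepsilon)\le1/e+\varepsilon$.*

The logarithmic loss in Theorem 1 is thus shared, with the same leading constant, by every way of offering equal per-unit terms to all CPs.

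**Regulatory Implications:** Thin margins are often given as a reason to allow termination fees. They are also where a uniform fee compares worst with subsidization (Theorems 1 and 2), and where the freedom to design arbitrary tariffs adds asymptotically nothing to the guarantee (Theorem 3). A regulator that permits sponsorship should allow CPs to choose the amount.

## 5. ISP Investment and System Welfare

The benchmark $G$ collects the same total on every unit of traffic. We now compare with the entire surplus of the network, which is what a perfectly discriminating ISP would earn. Writing $X_\phi$ to show the dependence on $\phi$, the first-best surplus is
$$W^*(c)\triangleq\sup_{\phi>0}\int_{c\kappa(\phi)}^\infty X_\phi(z)\,dz.$$
It counts user value and CP profit, net of the cost of capacity.

Let $\Pi(c)$ be the supremum of $(p-k)x(p)$ over $p$ and $\phi$. This is the profit of an unregulated ISP under subsidization. At a single cost, a uniform price can miss almost all the surplus if demand has a heavy tail. It cannot do so across all costs.

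**Theorem 4 (First-Best Benchmark).**

1. *In every system satisfying Assumptions 1 and 2, and for every $c_0\ge0$ with $\int_{c_0}^\infty W^*<\infty$,*
$$\int_{c_0}^\infty\Pi(c)\,dc\ \ge\ \frac1{16}\int_{c_0}^\infty W^*(c)\,dc.\tag{3}$$
2. *No larger constant holds for all systems and all $c_0$, even if the ISP may choose an arbitrary tariff and utilization for each $c$.*
3. *If the ISP is confined to tariffs of at most $N$ contracts, for any fixed $N$, no positive constant holds.*

By this measure subsidization is exactly optimal among all tariffs. The integral may be read as a total over regions with evenly spread costs, each priced separately. Users and CPs have nonnegative surplus, so (3) is also a welfare guarantee.

**Corollary 1 (Investment).** *In the setting of (3), suppose that for almost every $c$ the ISP and the planner have optimal plans, with capacities $\mu(c)$ and $\mu^*(c)$. Then*
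$$\int_{c_0}^\infty(c-c_0)\mu(c)\,dc\ \ge\ \frac1{16}\int_{c_0}^\infty(c-c_0)\mu^*(c)\,dc.$$

For $c_0=0$, the two integrals are total spending on capacity.

**Regulatory Implications:** Even without price regulation, subsidization keeps profit, welfare and investment within a constant factor of the first best, in this cost-integrated sense. For profit, no menu of bounded size offers such a guarantee.

## 6. Competition under Fixed Capacity

In the game of [13], the ISP fixes $(p,\mu)$ first. The CPs then choose subsidies $s_i$, which we restrict to $[0,p]$. Utilization is the unique solution of
$$\Theta(\phi,\mu)=\sum_i m_i(p-s_i)\lambda_i(\phi).$$
CP $i$ has throughput $\theta_i=m_i\lambda_i$ and utility $(v_i-s_i)\theta_i$. Raising one population weakly raises $\phi$. It therefore weakly raises the total $\theta=\sum_i\theta_i$ and weakly lowers every other CP's throughput.

A large CP may now hold back its subsidy to avoid congesting its own traffic.

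**Definition 3 (Market Power).** The game has *market power at most* $\omega\in(0,1)$ if, whenever a CP multiplies its population by $K\ge1$ by changing its own subsidy, its throughput is multiplied by at least $K^{1-\omega}$.

**Theorem 5 (Bounded Market Power).** *Fix $\phi$, $\omega$, and a price $r$ with margin $\varepsilon$ and $G(r)>0$. There are a price $p\le k+r$ and a capacity $\mu$ with the following property. If the game $(p,\mu)$ has market power at most $\omega$, then at every profile of subsidies that are not strictly dominated,*
$$p\theta-c\mu\ \ge\ \big(\rho(\varepsilon)\,\varepsilon^{\omega}\big)^{1/(1-\omega)}G(r).$$
*For log-concave demands, the factor can be replaced by $e^{-1/(1-\omega)}$. The hypothesis on market power holds whenever*
$$m_i(0)\le\omega\sum_{j:\lambda_j=\lambda_i}m_j(k+r)\quad\text{for every }i.\tag{4}$$

If demands are positive and each CP is divided into many equal independent CPs, (4) holds with $\omega$ close to zero. The constants of Theorem 1 are recovered in the limit. Without a bound on market power, we can still guarantee revenue.

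**Theorem 6 (Arbitrary Market Power).** *Fix $\mu>0$ and $0<p<r$. Let $\theta^*(r)$ be the total throughput when the populations are $m_i(r-v_i)$. Every correlated equilibrium of the game $(p,\mu)$ satisfies*
$$\mathbb E\,\theta\ge(1-p/r)\,\theta^*(r).$$
*In particular, the price $p=(t+f)/2$ raises at least a quarter of the revenue of any termination fee $(t,f)$ with $t+f>0$ on the same network.*

Payoffs are continuous and strategy sets are compact, so mixed equilibria, and hence correlated equilibria, exist [3]. No concavity or uniqueness condition is needed.

## 7. Issues and Model Limitations

Our rankings concern worst cases. In a particular market a termination fee can beat subsidization, by a factor of up to $1/\rho(\varepsilon)$. Optimality is exact in Theorem 4, but only asymptotic in Theorem 3. We have not determined the exact guarantee of the family of all tariffs at a fixed margin.

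The tariffs we compare charge per unit and are open to every CP. The upper bounds do not cover lump sums, volume discounts or individually negotiated fees. Both benchmarks use a single service class, so our results do not address paid prioritization.

The exact constants rely on the ISP's commitment to a utilization level, or on CPs being small. With fixed capacity and a dominant CP, Theorem 6 guarantees revenue but not a thin profit margin. Finally, we hold the set of CPs fixed and consider one ISP. We do not claim that every user or CP gains from subsidization.

## 8. Conclusions

Subsidization competition was proposed as a way to fund access networks without termination fees. For a single-class network with constant returns and an announced utilization, it has a better worst-case profit guarantee than uniform fees at every margin. Among all per-unit tariffs offered on equal terms, it is asymptotically optimal as margins shrink, and exactly optimal against the cost-integrated first best. Its advantage comes from letting each CP decide how the price is divided with its users.

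## References

[1] M. Andrews, U. Özen, M. Reiman and Q. Wang. Economic models of sponsored content in wireless networks with uncertain demand. *IEEE INFOCOM*, 2013.

[2] D. Bergemann, T. Heumann and S. Morris. The optimality of constant mark-up pricing. arXiv:2301.13827, 2023.

[3] I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.

[4] X. Deng, Z. Feng and C. Papadimitriou. Power-law distributions in a two-sided market and net neutrality. arXiv:1610.04809, 2016.

[5] D. DiPalantino, R. Johari and G. Weintraub. Competition and contracting in service industries. *Operations Research Letters* 39, 2011.

[6] Y. Fei. Improved approximation to first-best gains-from-trade. arXiv:2205.00140, 2022.

[7] I. Hajiaghayi, M. Hajiaghayi, G. Peng and S. Shin. Gains-from-trade in bilateral trade with a broker. arXiv:2410.17444, 2024.

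[8] J. Hartline, V. Mirrokni and M. Sundararajan. Optimal marketing strategies over social networks. *WWW*, 2008.

[9] J. Hartline and T. Roughgarden. Optimal platform design. Manuscript, 2014.

[10] B. Jullien and W. Sand-Zantman. Internet regulation, two-sided pricing, and sponsored data. *International Journal of Industrial Organization* 58, 2018.

[11] R. Lee and T. Wu. Subsidizing creativity through network design: zero-pricing and net neutrality. *Journal of Economic Perspectives* 23, 2009.

[12] S. Loertscher and A. Niedermayer. When is seller price setting with linear fees optimal for intermediaries? Working paper, 2007.

[13] R. T. B. Ma. Subsidization competition: vitalizing the neutral Internet. arXiv:1406.2516, 2014.

[14] J. Musacchio, G. Schwartz and J. Walrand. A two-sided market analysis of provider investment incentives with an application to the net-neutrality issue. *Review of Network Economics* 8, 2009.

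[15] R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29, 1983.

[16] R. Niazadeh, Y. Yuan and R. Kleinberg. Simple and near-optimal mechanisms for market intermediation. arXiv:1409.2597, 2014.

[17] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62, 2015.

[18] J. Spengler. Vertical integration and antitrust policy. *Journal of Political Economy* 58, 1950.

[19] X. Wang, R. T. B. Ma and Y. Xu. On optimal two-sided pricing of congested networks. arXiv:1704.03641, 2017.

## Appendix A. Proofs

We write $a^+=\max\{a,0\}$. Two admissible curves are used in the proofs of Theorems 1 and 3.

*The exponential curve.* For $\sigma\equiv1$ we have $D(z)=\min\{1,e^{1-z}\}$, which is log-concave. Here $A=1$ and $\pi(0)=1/e$.

*The extremal curve with parameter $L\ge1$.* Let $\rho=\rho(1/L)$. By (2), the map $z(w)=w(2+\ln(L/w))$ increases from $1$ to $2L$ as $w$ runs over $[\rho,L]$. Set
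$$\sigma(z(w))=w\big(1+\ln(L/w)\big),\qquad \sigma(z)=L\ \text{ for }z\ge2L.$$
This function is continuous and nondecreasing. Since $\sigma(z(w))=wz'(w)$, we get
$$D(z(w))=\rho/w,\qquad D(z)=(\rho/L)e^{2-z/L}\ \text{ for }z\ge2L.$$
Hence $J(z(w))=\rho(1+\ln(L/w))$, and $J$ is strictly decreasing on $[1,\infty)$. The product $(z-\sigma(z))D(z)$ equals $\rho$ on $[1,2L]$ and decreases afterwards.

Also, $\sigma(J^{-1}(u))$ equals $L$ for $u\le\rho$, and equals $L(u/\rho)e^{1-u/\rho}$ for $\rho\le u\le J(1)$. Therefore
$$\pi(0)=\rho,\qquad A\le L\rho\Big(1+\int_1^\infty ue^{1-u}du\Big)=3L\rho.\tag{5}$$

For both curves, $z-\sigma(z)$ is nonnegative, strictly increasing and unbounded on $[1,\infty)$. In particular, $zD(z)$ is maximized at $z=1$. So in a sliding market with $\Lambda=1/\varepsilon$ and $k=\Lambda-1$, the price $r=\Lambda$ maximizes $G$, has margin $\varepsilon$, and gives $G(r)=1$.

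**Proof of Lemma 1:** It suffices to treat one CP $(d,v)$. Its utility at price $p$ is
$$U(p)=\max_{0\le t\le p}(v-p+t)d(t)\ \ge\ v\,d(p).$$
Leaving is optimal only if $d(p)=0$ and $U(p)=0$. In that case $t=p$ has the same outcome, so we may ignore leaving.

Let $t$ and $t'$ be best responses at prices $p<p'$. If $t'\ge t$, then $d(t')\le d(t)$. Otherwise both are feasible at both prices, and adding the two optimality inequalities gives $(p'-p)(d(t)-d(t'))\ge0$. Thus $x$ is nonincreasing.

The same exchange argument shows that lowering $v$ cannot raise traffic. Replacing $v>r$ by $r$ leaves $d(r-v)$ unchanged, so we may assume $v\le r$. Then $U(b)\le v\,x(b)\le r\,x(b)$.

The user price chosen at $p$ remains feasible at $p'>p$, so $U(p)-U(p')\le(p'-p)x(p)$. Summing over partitions of $[p,b]$ and refining gives
$$U(p)\le\int_p^bx+r\,x(b)\qquad(p\le b).\tag{6}$$

Let $\tau=r-v$ and $M=d(\tau)$. For $p\le\tau$ we have $x(p)\ge M$. If $\tau\ge b$, this already gives (1). Otherwise let $a'=\max\{a,\tau\}\le b$. The user price $\tau$ is feasible at $a'$, so $U(a')\ge(r-a')M$. Moreover, $\int_a^{a'}x\ge(a'-a)M$. Adding these and using (6) at $a'$ gives (1). ∎

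**Proof of Theorem 1:** Scale money so that $r-k=1$ and $r=1/\varepsilon$. Write $\rho=\rho(\varepsilon)$, $a=k+\rho$ and $b=k+r$.

Consider the measure with density $1/(p-k)$ on $[a,b]$ and a unit atom at $b$. By (2), its mass is $1+\ln(r/\rho)=(1-\rho)/\rho$. The integral of the profit $(p-k)x(p)$ against it is the left side of (1), which is at least $(1-\rho)X(r)$. The average profit is thus at least $\rho X(r)=\rho G(r)$, and some price attains at least the average.

Now let a CP have log-concave $d$, and set $p=r$. As before, assume $v\le r$ and put $\tau=r-v$ and $M=d(\tau)$. We may suppose $M>0$. The CP maximizes $(t-\tau)d(t)$ over $[0,r]$, and the maximum is positive. Suppose a maximizer has $d(t)=Me^{-h}$ with $h>1$. At $t'=\tau+(t-\tau)/h$, log-concavity gives $d(t')\ge M/e$. Since $e^{-1}/h>e^{-h}$, the price $t'$ is strictly better, a contradiction. So every CP has traffic at least $d(r-v)/e$.

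For exactness, take the sliding market with $n=1$, $\Lambda=1/\varepsilon$ and $k=\Lambda-1$. Use either the extremal curve with $L=\Lambda$ or the exponential curve. At price $p=k+y$ with $y>0$, the CP's utility is $(z-y)D(z)$, where $z=t+1$. Its derivative has the sign of $y-(z-\sigma(z))$.

The unique maximizer over $z\ge1$ is therefore $z=1$ if $y\le1-\sigma(1)$, and otherwise solves $z-\sigma(z)=y$. It satisfies $t\le p$ because $\sigma\le\Lambda$. In both cases the ISP earns
$$yD(z)\le(z-\sigma(z))D(z)\le\pi(0).$$
This bound is $\rho(\varepsilon)$ for the extremal curve and $1/e$ for the exponential curve, while $G(r)=1$. ∎

**Proof of Theorem 2:** Let $\delta=r/n$. Let $D_0$ equal $1$ up to $r$, fall linearly to $0$ at $r+\delta$, and vanish afterwards. Take $v_j=j\delta$ and $d_j(t)=D_0(t+v_j)/n$ for $j=1,\dots,n$. These demands are log-concave, and $X=D_0$. Thus $G(r)=r-k$, and $r$ maximizes $G$ once $\delta\le r-k$.

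Consider a contract $(t,f)$ with total $P=t+f$. It carries traffic of CP $j$ only if $f\le v_j<r+\delta-t$. At most $(r+2\delta-P)^+/\delta$ CPs qualify, each with traffic at most $1/n$. So the contract earns at most
$$\frac{(P-k)^+(r+2\delta-P)^+}{r}\le\frac{\big((r+2\delta-k)^+\big)^2}{4r}.\tag{7}$$
Multiplying by $N$, dividing by $r-k$ and letting $n\to\infty$ gives $N\varepsilon/4$.

If we keep only CP $n$, one-sided pricing earns at most $\delta/n$, while $G(r)=(r-k)/n$. The ratio tends to zero.

Finally, suppose $h=2/\varepsilon$ is an integer and consider any market. Put $\Delta=r/h=(r-k)/2$. For $j=0,\dots,h-1$, the contract $(r-(j+1)\Delta,\ j\Delta)$ earns $\Delta$ per unit. If $\min\{v_i,r\}\in(j\Delta,(j+1)\Delta]$, then CP $i$ has traffic at least $d_i(r-v_i)$ under this contract. These intervals cover $(0,r]$. Hence one of the contracts, offered alone, earns at least $\Delta X(r)/h=\varepsilon G(r)/4$. ∎

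**Proof of Lemma 2:** Let $\psi(u)=\sigma(J^{-1}(u))$ on $(0,J(1)]$, and $\psi(u)=0$ for larger $u$. This function is nonincreasing. The potential $\Psi(u)=\int_0^u\psi$ is nondecreasing and $\bar\sigma$-Lipschitz, with values in $[0,A]$.

Fix a tariff, and let $u_j\ge0$ be $n$ times the utility of CP $j$. Define $u_{n+1}$ in the same way for a fictitious CP $n+1$. Let $g_j$ be $n$ times the ISP's profit from CP $j$. We claim that
$$\delta\,(g_j-\pi(y))\le\Psi(u_{j+1})-\Psi(u_j)+\frac{\delta^2\bar\sigma}{\sigma(1)}.\tag{8}$$

If CP $j$ leaves, then $g_j=u_j=0$ and (8) is immediate. Suppose it picks $(t,f)$. Put $z=t+v_j-\Lambda+1$ and $\zeta=\max\{z,1\}$, so that $D(z)=D(\zeta)$. Since $u_j=(v_j-f)D(z)$,
$$g_j=(z-y)D(z)-u_j\le(\zeta-y)D(\zeta)-u_j\le\pi(y)+J(\zeta)-u_j.\tag{9}$$

Let $\alpha=\delta/\sigma(\zeta)\in(0,1)$. Because $\sigma$ is nondecreasing,
$$D(z+\delta)\ge D(\zeta+\delta)\ge e^{-\alpha}D(\zeta)\ge(1-\alpha)D(\zeta).$$
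CP $j+1$ may pick the same contract, so
$$u_{j+1}\ge(v_j-f+\delta)D(z+\delta)\ge(1-\alpha)\big(u_j+\alpha J(\zeta)\big)=\hat u-\alpha^2J(\zeta),$$
where $\hat u=(1-\alpha)u_j+\alpha J(\zeta)$ lies between $u_j$ and $J(\zeta)$.

We have $\psi\ge\sigma(\zeta)$ below $J(\zeta)$, and $\psi\le\sigma(\zeta)$ above it. Whichever side $u_j$ is on,
$$\Psi(\hat u)-\Psi(u_j)\ge\sigma(\zeta)(\hat u-u_j)=\delta\,(J(\zeta)-u_j).$$
Also $\alpha^2J(\zeta)\le\delta^2/\sigma(1)$, so $\Psi(u_{j+1})\ge\Psi(\hat u)-\delta^2\bar\sigma/\sigma(1)$. Together with (9), this proves (8).

Summing (8) over $j$ and dividing by $\Lambda=n\delta$ bounds the profit $\frac1n\sum_jg_j$ as stated. ∎

**Proof of Theorem 3:** Apply Lemma 2 with $\Lambda=1/\varepsilon$ and $y=0$, and let $n\to\infty$. Recall that $G(r)=1$. By (5), the extremal curve with $L=1/\eta$ gives $\Gamma(\varepsilon)\le(1+3\varepsilon/\eta)\rho(\eta)$. The exponential curve gives $1/e+\varepsilon$.

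The choice $\eta=\varepsilon$ yields $4\rho(\varepsilon)$. For small $\varepsilon$, the choice $\eta=\varepsilon\ln(1/\varepsilon)$ yields $(1+o(1))\rho(\varepsilon)$, since $\ln(1/\eta)\sim\ln(1/\varepsilon)$. The lower bounds are Theorem 1. ∎

**Proof of Theorem 4:** *Part 1.* Define
$$V_\phi(c)=\sum_i\sup_{t\ge0}\big(t+v_i-c\kappa(\phi)\big)d_i(t),\qquad V(c)=\sup_\phi V_\phi(c).$$
Since $(t+v_i-k)d_i(t)\le\int_k^\infty d_i(z-v_i)\,dz$, we have $0\le\Pi\le V\le W^*$. Every tariff earns at most $V$. All three functions are convex and nonincreasing. By integrability, they are finite on $(c_0,\infty)$ and tend to zero. Finiteness of $W^*$ also makes each $m_i$ integrable on $[0,\infty)$, so $t\,m_i(t)\to0$.

We claim that for $c_0<c<c'$ and $h>0$,
$$W^*(c')-W^*(c'+h)\le\frac{hV(c)}{c'-c},\qquad V(c')-V(c'+h)\le\frac{h\Pi(c)}{c'-c}.\tag{10}$$
Fix $\phi$, and write $\kappa=\kappa(\phi)$ and $p=c'\kappa$.

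For the first inequality, the user prices $(p-v_i)^+$ show that $V(c)\ge(c'-c)\kappa X_\phi(p)$. Hence
$$\int_p^\infty X_\phi\le W^*(c'+h)+h\kappa X_\phi(p)\le W^*(c'+h)+\frac{hV(c)}{c'-c}.$$
Now take the supremum over $\phi$.

For the second, consider $(t+v_i-p)d_i(t)$ on $t\ge0$. If its supremum is positive, let $t_i$ be its largest maximizer and put $\xi_i=d_i(t_i)$. Otherwise put $\xi_i=0$. Then
$$V_\phi(c')\le V(c'+h)+h\kappa\sum_i\xi_i.$$
Under subsidization at price $p$, CP $i$ has traffic at least $\xi_i$. Indeed, if $t_i>p$, every feasible user price is below $t_i$. If $t_i\le p$, every best response is an unconstrained maximizer and so is at most $t_i$. Thus $\Pi(c)\ge(c'-c)\kappa\sum_i\xi_i$, and taking the supremum over $\phi$ proves (10).

For a finite, convex, nonincreasing function $F$ on $(c_0,\infty)$ that tends to zero, Tonelli's theorem gives
$$\int_{c_0}^\infty F=\int_{c_0}^\infty(c'-c_0)\big(-F'(c')\big)\,dc'.\tag{11}$$
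In (10), set $c=(c_0+c')/2$ and let $h\to0$. By (11),
$$\int_{c_0}^\infty W^*\le2\int_{c_0}^\infty V\Big(\frac{c_0+c'}2\Big)dc'=4\int_{c_0}^\infty V.$$
In the same way $\int V\le4\int\Pi$, which proves (3).

*Embedding markets in systems.* Given a reference market $(d_j,v_j)$, take $m_j=d_j$, $\lambda_j(\phi)=e^{-\beta\phi}$ and $\kappa(\phi)=1+1/\phi$. At any $\phi$, all demands are scaled by the same factor, which is at most one, and the unit cost is at least $c$. The CPs' choices are unaffected by this scaling. So any positive profit is at most the profit of the same tariff in the reference market with $k=c$.

As $\beta\downarrow0$, $W^*(c)$ increases to $\int_c^\infty X$, where $X$ belongs to the reference market. By monotone convergence, it suffices to prove parts 2 and 3 for reference markets with $k=c$.

*Part 2.* For $H>e$, let $\sigma(z)=\min\{z,H\}/2$. Then $D(z)=z^{-2}$ on $[1,H]$ and $D(z)=H^{-2}e^{-2(z-H)/H}$ beyond, so $\sigma$ is admissible. Take the sliding market with $c_0=\Lambda$, so that $y=c-\Lambda+1$ ranges over $[1,\infty)$. The first-best surplus is $\int_y^\infty D$, and its integral over $y$ is
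$$\int_1^\infty(z-1)D(z)\,dz\in[\ln H-1,\ \infty).$$

For $z\le H$, the expression defining $\pi(y)$ is $(z/2-y)/z^2$. This is at most $1/(16y)$, and is negative if $y>H$. For $z\ge H$, the expression is maximized at $z=y+H$, where it equals $e^{-2y/H}/(2H)$. Hence
$$\int_1^\infty\pi(y)\,dy\le\frac{\ln H}{16}+\frac14.$$

By Lemma 2, every tariff earns at most
$$\min\Big\{\pi(y)+\frac A\Lambda+\frac{\delta\bar\sigma}{\sigma(1)},\ \int_y^\infty D\Big\}.$$
Let $\Lambda\to\infty$ and $\delta\to0$ with $H$ fixed. By dominated convergence, the integral of this bound has limit at most $(\ln H)/16+1/4$. Letting $H\to\infty$ proves part 2.

*Part 3.* Use the market from the proof of Theorem 2 with an integer $r$, $\delta=1/2$ and $c_0=r-1$. By (7), the integrated profit of $N$ contracts is at most $2N/(3r)$. The integrated surplus is at least $1/2$. Let $r\to\infty$. ∎

**Proof of Corollary 1:** A plan that is optimal at cost $c$ remains feasible at every other cost, and its value is affine in the cost with slope equal to minus its capacity. So $\mu=-\Pi'$ and $\mu^*=-(W^*)'$ almost everywhere. Apply (11) to both sides of (3). ∎

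**Proof of Theorem 5:** Let $M_i=d_i(r-v_i)$ and $M=\sum_iM_i$. The auxiliary market with demands $M_i^\omega d_i^{1-\omega}$ has the same value of $G(r)$. Let $p$ be the price that Theorem 1 gives for it, and put $y=(p-k)/(r-k)\le1/\varepsilon$.

Let $\hat s_i$ be the smallest maximizer of $(v_i-s)m_i(p-s)^{1-\omega}$ on $[0,p]$. This is a best response in the auxiliary market. Put $\xi_i=d_i(p-\hat s_i)$ and $\xi=\sum_i\xi_i$. Theorem 1 and Hölder's inequality give
$$\rho(\varepsilon)M\le y\sum_iM_i^\omega\xi_i^{1-\omega}\le yM^\omega\xi^{1-\omega}.$$
Consequently,
$$\frac{(p-k)\xi}{G(r)}=\frac{y\xi}M\ge\big(\rho(\varepsilon)y^{-\omega}\big)^{1/(1-\omega)}\ge\big(\rho(\varepsilon)\varepsilon^\omega\big)^{1/(1-\omega)}.$$
If the demands are log-concave, so are the auxiliary demands. We may then take $y=1$ and replace $\rho(\varepsilon)$ by $1/e$ in the first inequality.

Set $\mu=\kappa(\phi)\xi$. The profile $\hat{\mathbf s}$ produces utilization $\phi$ and throughput $\xi$, and $c\mu=k\xi$.

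We show that any subsidy $s$ with $m_i(p-s)<m_i(p-\hat s_i)$ is strictly dominated by $\hat s_i$. Such an $s$ is less than $\hat s_i$. Therefore neither $s$ nor $0$ is a maximizer, the maximum is positive, and $\hat s_i<v_i$. If $m_i(p-s)=0$, dominance is immediate. Otherwise let $K=m_i(p-\hat s_i)/m_i(p-s)$. Then $(v_i-\hat s_i)K^{1-\omega}>v_i-s$, and Definition 3 gives dominance.

Every undominated profile thus has populations at least those of $\hat{\mathbf s}$. Hence $\theta\ge\xi$ and $p\theta-c\mu\ge(p-k)\xi$.

Finally, assume (4), and let $S$ be the total population of the CPs with throughput curve $\lambda_i$. Since $p\le k+r$, we have $m_i/S\le\omega$ at every profile. As $d\ln S/d\ln m_i=m_i/S$, multiplying $m_i$ by $K$ multiplies $S$ by at most $K^\omega$. The group's throughput $S\lambda_i$ does not fall, because total throughput weakly rises and that of the other CPs weakly falls. So $m_i\lambda_i$ is multiplied by at least $K^{1-\omega}$. ∎

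**Proof of Theorem 6:** Let $f_i=\min\{v_i,r\}$ and $\hat s_i=(p-r+f_i)^+\in[0,p]$. Then
$$\hat s_i\le v_ip/r,\qquad m_i(p-\hat s_i)\ge m_i(r-v_i).$$
Let $B_i$ be the event $s_i<\hat s_i$. In a correlated equilibrium, switching to $\hat s_i$ on this event is not profitable. Hence
$$v_i\,\mathbb E[\theta_i(\mathbf s)1_{B_i}]\ge\mathbb E[(v_i-s_i)\theta_i(\mathbf s)1_{B_i}]\ge v_i(1-p/r)\,\mathbb E[\theta_i(\hat s_i,\mathbf s_{-i})1_{B_i}].$$
Write $\vee$ for the coordinatewise maximum. Adding the complementary event gives
$$\mathbb E\,\theta_i(\mathbf s)\ge(1-p/r)\,\mathbb E\,\theta_i(s_i\vee\hat s_i,\mathbf s_{-i})\ge(1-p/r)\,\mathbb E\,\theta_i(\mathbf s\vee\hat{\mathbf s}).$$
The last step holds because larger subsidies by the other CPs weakly lower $\theta_i$.

At $\mathbf s\vee\hat{\mathbf s}$, every population is at least $m_i(r-v_i)$, so total throughput is at least $\theta^*(r)$. Summing over $i$ proves the inequality.

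Under a termination fee with $t+f=r$, only CPs with $v_i\ge f$ carry traffic, and their populations are $m_i(t)\le m_i(r-v_i)$. The fee therefore raises at most $r\theta^*(r)$, while subsidization at $p=r/2$ raises at least $r\theta^*(r)/4$. ∎
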